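# Information-Preserving Slicing of Learning Algorithms with Bounded PAC-Bayes Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for models trained on a random subspace, or *slice*, depend on the information that the trained coefficients carry about the data once the slice is known. This can far exceed the information in the weights themselves. We determine, up to logarithmic factors, how large a slice must be for the excess to be avoidable.

Consider any algorithm whose output has log-density at most $K$ relative to a Gaussian prior. We construct an algorithm on a random slice of dimension $\tilde O(K/\varepsilon)$ that reproduces its output distribution up to total variation $\delta$, and whose coefficients carry at most $1+\varepsilon$ times its mutual information (MI), plus $\delta$. One construction achieves this for every data distribution and under conditioning on any side information. It also approximately preserves differential privacy. Nothing is assumed about the loss, the architecture or the number of weights.

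The dimension is optimal up to logarithms when $1/K\le\varepsilon\ll1$ and $\delta$ is of order $K^{-2}$. Individual-sample MI has a different threshold: $\tilde O(K^2)$ dimensions keep its increase below any fixed constant, and order $K^2$ can be necessary. The construction is not computationally efficient.

## 1. Introduction

An algorithm generalizes when its output reveals little about its training data (Xu & Raginsky, 2017; Bu et al., 2019; Steinke & Zakynthinou, 2020). For a neural network (NN), the output has too many coordinates for this information to be evaluated. Nadjahi et al. (2023) proposed to train on a random low-dimensional subspace and to measure the information in the subspace coefficients. We ask how much of the information-theoretic approach survives this change.

Let $S_n=(Z_1,\dots,Z_n)$ be i.i.d. from $\mu$, and let an algorithm $\mathcal A$ return $W\in\mathbb R^D$. We write $\mathrm{gen}(\mu,\mathcal A)$ for its expected population risk minus its expected empirical risk. A *sliced algorithm* $\mathcal A'$ also receives a random matrix $\Theta\in\mathbb R^{D\times d}$, independent of the data. It selects coefficients $W'\in\mathbb R^d$ and uses the weights $\Theta W'$. We write $\mathsf I^\Theta$ for MI at a fixed value of $\Theta$, and $\mathsf I(\cdot\,;\cdot\mid\Theta)$ for its average.

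**Theorem 1.1** (Nadjahi et al. (2023))**.** *If the loss takes values in $[0,C]$, then*
$$|\mathrm{gen}(\mu,\mathcal A')|\le\frac Cn\sum_{i=1}^n\mathbb E_\Theta\sqrt{\mathsf I^\Theta(W';Z_i)/2}.\tag{1}$$

**What a slice reveals.** Independence of $\Theta$ and data processing give
$$\mathsf I(W';Z_i\mid\Theta)=\mathsf I(\Theta,W';Z_i)\ge\mathsf I(\Theta W';Z_i),$$
and likewise with $S_n$ in place of $Z_i$. The two sides can be very different. Suppose that $d=1$, that $\Theta$ is symmetric, and that $W'=Z_1$ is a uniform sign. The weights are then independent of the data, while $\mathsf I^\Theta(W';Z_1)=\log2$. In particular, the opposite comparison stated by Nadjahi et al. (2024, Section 4.1) does not hold in general.

It is therefore not enough for a slice to contain good weights, or even to produce weights with the right distribution. The coefficients must respond to the data as little as the original weights do, in the eyes of an observer who knows $\Theta$.

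**Sliced neural networks.** Li et al. (2018) observed that NNs can be trained on small random subspaces, and Lotfi et al. (2022) used this to obtain PAC-Bayes bounds. Larsen et al. (2022) and Cheng et al. (2026) study when a slice meets a low-loss set, with two-sided results for convex sets. For arbitrary sets, hitting probabilities can be bounded through the Gaussian inequality of Neeman (2014). The measure of random sections is studied by Klartag & Regev (2011) and Grupel (2018). These results concern one target at a time, and do not control how the coefficients change with the target.

Sefidgaran et al. (2025) bound generalization by the conditional MI of a projected and quantized surrogate, plus a distortion term. They control that term for structured losses, such as generalized linear ones.

**Channel simulation.** A distribution can be sampled by choosing among public samples from a prior (Harsha et al., 2010; Li & El Gamal, 2018), and the choice can be made privacy-preserving (Feldman & Talwar, 2021; Liu et al., 2024). These are the closest precedents for our guarantee. A target with density ratio $e^K$ can require order $e^K$ candidates, however, so the resulting slice has exponential dimension. Flamich et al. (2020) split a Gaussian target into a sum of separately coded pieces, an idea that we also use.

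**Our contributions.** For algorithms whose log-density relative to a Gaussian prior is at most $K$, we prove the following. The first two results also allow this bound to fail with small probability.

- A slice of dimension $\tilde O(K/\varepsilon)$ supports a sampling rule that approximately reproduces each such posterior. It expands Kullback–Leibler (KL) divergences by at most a factor $1+\varepsilon$, up to a small additive error (Theorem 2.1).
- The same factor then holds simultaneously for input-output MI, conditional MI and leave-one-out information (Theorem 2.2). There is also a guarantee for differential privacy (Theorem B.1).
- An excess of order $K^2/d$ can be unavoidable. For suitable $n$ and $d$, an algorithm with $\mathsf I(W;Z_i)=0$ for all $i$ leaks this much about *each* sample whenever it is reproduced on a uniformly random slice (Theorem 2.3).

## 2. Information-Preserving Slicing

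Let $\gamma=\mathcal N(\mathbf 0_D,\mathbf I_D)$, and let $\Theta$ have i.i.d. standard Gaussian entries. Any other nondegenerate Gaussian prior reduces to $\gamma$ by an affine change of the weights. For $K\ge1$ and $\eta\in[0,1)$, define
$$\mathcal Q(K,\eta)=\Big\{Q\ll\gamma:\ Q\Big(\log\frac{dQ}{d\gamma}>K\Big)\le\eta\Big\}.$$
An algorithm has *complexity* $(K,\eta)$ if $P_{W|S_n=s}\in\mathcal Q(K,\eta)$ for every dataset $s$. This is a high-probability form of the PAC-Bayes divergence. The densities need only be measurable.

Throughout, $\varepsilon,\delta\in(0,1/2]$ and $L=\log(2K/\delta)$. The notation $\tilde O$ hides powers of $L$.

**Theorem 2.1.** *There is an absolute constant $c_0$ with the following property. If*
$$d\ge c_0\,\frac{KL+L^3}{\varepsilon},\tag{2}$$
*then one can assign to each $Q\ll\gamma$ and each $\Theta$ a distribution $\nu_{Q,\Theta}$ on a fixed set of at most $3^d$ points of $\mathbb R^d$, such that the following hold for all $Q\in\mathcal Q(K,\eta)$.*

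*(a) If $W'\sim\nu_{Q,\Theta}$, then the law of $\Theta W'$, averaged over $\Theta$, is within total variation $\eta+\delta$ of $Q$.*

*(b) For every $Q'\ll\gamma$,*
$$\mathbb E_\Theta\,\mathbf{KL}(\nu_{Q,\Theta}\,\|\,\nu_{Q',\Theta})\le\frac{1+\varepsilon}{1-\eta}\,\mathbf{KL}(Q\|Q')+\delta.\tag{3}$$

The rule for $Q$ does not know $Q'$. In the spirit of the Johnson–Lindenstrauss lemma, a single random construction controls all pairs, here in expectation over $\Theta$. Its dimension depends neither on $D$ nor on the number of posteriors.

The proof starts from a *planted* model, a device from random constraint satisfaction (Achlioptas & Coja-Oghlan, 2008). We draw $W\sim Q$ and split it into a weighted sum of $m$ columns with random signs. This preserves all divergences exactly, but the columns depend on $Q$. We then recover those columns from the public matrix $\Theta$, one at a time, by rejection sampling with acceptance rate of order $\varepsilon$. At this rate, the rejected columns reveal only an $O(\varepsilon)$ fraction of what the accepted ones reveal.

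The main step is to show that every planted column has an essentially bounded conditional density, even when $Q$ is very irregular. Keeping the signs hidden until the end makes this possible. Each hidden sign smooths the remaining target, much as each new summand enlarges the reachable set in random subset sum (Lueker, 1998).

The theorem also applies to orthonormal slices. For $d\le D$, the QR factorization $\Theta=UR$ has a Haar factor $U$ independent of $R$. Given $U$, draw $R$ privately and output $RW'$. Since $(U,RW')$ is a function of $(\Theta,W')$, our upper bounds are unchanged.

### 2.1. Consequences for generalization bounds

*Side information* is any variable $V$ jointly distributed with $S_n$, such that $(S_n,V)$ is independent of $\Theta$ and of the algorithms' internal randomness.

**Theorem 2.2.** *Let $\mathcal A$ have complexity $(K,\eta)$, and let $d$ satisfy (2) with a larger absolute constant. There is a sliced algorithm $\mathcal A'$ such that, for every dataset, the laws of $\Theta W'$ and $W$ are within total variation $\eta+\delta$. For every data distribution and every side information $V$,*
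$$\mathsf I(W';S_n\mid\Theta,V)\le\frac{1+\varepsilon}{1-\eta}\,\mathsf I(W;S_n\mid V)+\delta.\tag{4}$$
*If $\eta=0$, the left side is also at least $\mathsf I(W;S_n\mid V)-\delta$, and*
$$\mathsf I(W';V\mid\Theta)\le\mathsf I(W;V)+\varepsilon\,\mathsf I(W;S_n)+2\delta.\tag{5}$$

For a loss in $[0,C]$, the expected training risks of $\mathcal A$ and $\mathcal A'$ differ by at most $C(\eta+\delta)$, as do their expected population risks.

Take $V$ constant. By Jensen's inequality and independence of the samples, the right side of (1) is at most
$$C\sqrt{\frac1{2n}\Big(\frac{1+\varepsilon}{1-\eta}\,\mathsf I(W;S_n)+\delta\Big)}.$$
The sliced bound thus recovers the bound of Xu & Raginsky (2017) for the original algorithm. The complexity $K$ sets the size of the slice but does not appear in the bound. This matters because $\mathsf I(W;S_n)$ can be smaller than $K$ by a factor of order $n$ (Section 3).

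Other choices of $V$ give other bounds for the same $\mathcal A'$. A supersample gives the conditional MI of Steinke & Zakynthinou (2020). The dataset $S_n^{-i}$ with $Z_i$ removed gives the leave-one-out information of Raginsky et al. (2016).

### 2.2. Individual-sample information can require quadratic dimension

If $\eta=0$, then $\mathsf I(W;S_n)\le K$. Taking $V=Z_i$ and $\varepsilon=\delta/K$ in (5) gives
$$\mathsf I(W';Z_i\mid\Theta)\le\mathsf I(W;Z_i)+3\delta\qquad\text{with }d=\tilde O(K^2/\delta).$$
The next result shows that the square is necessary.

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Let $K\ge3$ and $2\le n\le cK/\log K$. There are a dimension $D$, a data distribution and an algorithm of complexity $(K,0)$ such that $\mathsf I(W;Z_i)=0$ for all $i$, and the following holds.*

*Let $d\ge nK$, and let $\Theta$ be Gaussian or Haar orthonormal. Suppose that a sliced algorithm makes the law of $(S_n,\Theta W')$ within total variation $1/4$ of the law of $(S_n,W)$. Then, for each $i$, with probability at least $1/2$ over $\Theta$,*
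$$\mathsf I^\Theta(W';Z_i)\ge cK^2/d-2.\tag{6}$$

For this algorithm, the individual-sample bound of Bu et al. (2019) is zero. In contrast, (1) is vacuous for every sliced copy with $nK\le d\le cK^2/10$. The same example shows that (4) is nearly optimal.

**Corollary 2.4.** *Let $K$ be sufficiently large, $n=2$ and $1/K\le\varepsilon\le c/20$. Suppose that a sliced algorithm reproduces the algorithm of Theorem 2.3 within total variation $(8K)^{-2}$ on every dataset, and that $\mathsf I(W';S_n\mid\Theta)\le(1+\varepsilon)\mathsf I(W;S_n)+1/2$. Then $d\ge cK/(6\varepsilon)$.*

## 3. Examples

**Gaussian mean estimation.** The relative loss $K/d$ already appears in the simplest model. Let the sample mean be $\bar Z\sim\mathcal N(\mathbf 0_D,\tau^2\mathbf I_D)$, and let $W=\bar Z+\xi$ with independent $\xi\sim\gamma$. The expected divergence of the posterior from $\gamma$ is $K=\tau^2D/2$, and $\mathsf I(W;S_n)\le K$.

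Consider any data-independent slice of dimension $d$, and any sliced algorithm that matches $\mathbb E\|W\|^2$ and $\mathbb E\langle W,\bar Z\rangle$. Put $R=\mathsf I(W';S_n\mid\Theta)$. Let $M$ be the conditional mean, given $(\Theta,W')$, of the projection of $\bar Z$ onto the slice. The Gaussian rate-distortion function gives $\mathbb E\|M\|^2\le\tau^2d(1-e^{-2R/d})$. Applying Cauchy–Schwarz to $\tau^2D=\mathbb E\langle\Theta W',M\rangle$ yields
$$d(1-e^{-2R/d})\ge2K',\qquad K'=K/(1+\tau^2).$$
Hence $R\ge K'(1+K'/d)$, where $K'\to K$ as $D\to\infty$ with $K$ fixed.

**Neural networks.** Train an arbitrary network by noisy gradient descent with weight decay:
$$W_0\sim\gamma,\qquad W_{t+1}=\sqrt{1-h_t^2}\,W_t+h_t(\xi_t-g_t).$$
Here $h_t\in(0,1]$, the $\xi_t$ are i.i.d. from $\gamma$, and $g_t$ averages the $n$ per-sample gradients, each clipped to norm $c_t$. Let $W$ be the last iterate, and put $K_0=\frac12\sum_tc_t^2$.

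Without gradients the chain has stationary law $\gamma$. Comparing the two path distributions shows that the density $f$ of $W$ satisfies $\int f^{1+\lambda}d\gamma\le e^{\lambda(1+\lambda)K_0}$ for all $\lambda>0$. By Markov's inequality, the algorithm has complexity $(K,\eta)$ with
$$K=1+K_0+2\sqrt{K_0\log(1/\eta)}.$$
Replacing one sample changes $g_t$ by at most $2c_t/n$, so $\mathsf I(W;Z_i\mid S_n^{-i})\le4K_0/n^2$. Summing over $i$ gives $\mathsf I(W;S_n)\le4K_0/n$.

Apply (4) with $V=S_n^{-i}$, $\varepsilon=1/2$ and $\eta=\delta=n^{-2}$, for $n\ge2$. We obtain a sliced copy of dimension $\tilde O(1+K_0)$ for which (1) is $O(C\sqrt{1+K_0}/n)$. There is no further dependence on width, depth or the number of steps. Counting the possible coefficient vectors would only give $O(C\sqrt{d/n})$.

## 4. Conclusion

For algorithms of bounded complexity $K$ relative to a Gaussian prior, slicing need not weaken the main information-theoretic generalization bounds. A slice of near-linear dimension approximately retains the output distribution and all the quantities $\mathsf I(W;S_n\mid V)$ at once. Unconditional individual-sample information is more fragile, and its worst-case threshold is quadratic up to logarithms.

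Our upper and lower bounds differ by a logarithmic factor, and we do not know whether it is necessary. The sampler evaluates Gaussian integrals and exponentially large sums. It shows what a slice can achieve, but not that gradient descent on the coefficients achieves it. Posteriors that are singular with respect to the prior are not covered.

## References

Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

Bu, Y., Zou, S., and Veeravalli, V. V. Tightening mutual information based bounds on generalization error. In *ISIT*, 2019.

Cheng, A., Eslamian, A., Cheng, J., Zargham, M., and Cheng, Q. Predicting when random low-dimensional reparameterizations train neural networks. *arXiv:2608.12597*, 2026.

Feldman, V. and Talwar, K. Lossless compression of efficient private local randomizers. In *ICML*, 2021.

Flamich, G., Havasi, M., and Hernández-Lobato, J. M. Compressing images by encoding their latent representations with relative entropy coding. In *NeurIPS*, 2020.

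Grupel, U. Sampling by intersections with random geodesics. *arXiv:1809.08961*, 2018.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

Larsen, B. W., Fort, S., Becker, N., and Ganguli, S. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. In *ICLR*, 2022.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5), 2000.

Li, C., Farkhoor, H., Liu, R., and Yosinski, J. Measuring the intrinsic dimension of objective landscapes. In *ICLR*, 2018.

Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

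Liu, Y., Chen, W.-N., Özgür, A., and Li, C. T. Universal exact compression of differentially private mechanisms. In *NeurIPS*, 2024.

Lotfi, S., Finzi, M., Kapoor, S., Potapczynski, A., Goldblum, M., and Wilson, A. G. PAC-Bayes compression bounds so tight that they can explain generalization. In *NeurIPS*, 2022.

Nadjahi, K., Greenewald, K., Brüel Gabrielsson, R., and Solomon, J. Slicing mutual information generalization bounds for neural networks. Short version, 2023.

Nadjahi, K., Greenewald, K., Brüel Gabrielsson, R., and Solomon, J. Slicing mutual information generalization bounds for neural networks. In *ICML*, 2024. arXiv:2406.04047.

Neeman, J. A multidimensional version of noise stability. *Electronic Communications in Probability*, 19(72), 2014.

Nelson, E. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

Raginsky, M., Rakhlin, A., Tsao, M., Wu, Y., and Xu, A. Information-theoretic analysis of stability and bias of learning algorithms. In *ITW*, 2016.

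Sefidgaran, M., Nadjahi, K., and Zaidi, A. Tighter CMI-based generalization bounds via stochastic projection and quantization. In *NeurIPS*, 2025.

Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

## A. Postponed Proofs for Section 2

Densities and norms of functions on $\mathbb R^D$ are taken with respect to $\gamma$. Let $T_\rho u(x)=\mathbb E\,u(\rho x+\sqrt{1-\rho^2}\,\xi)$, where $\xi\sim\gamma$. We use Gaussian hypercontractivity (Nelson, 1973):
$$\|T_\rho u\|_{1+r}\le\|u\|_{1+\rho^2r}\qquad(r>0,\ 0\le\rho\le1).\tag{7}$$
For a density $u$ and $s\in[0,1]$, Jensen's inequality under $u\,d\gamma$ gives
$$\|u\|_{1+s}\le\big(\|u\|_2^2\big)^{s/(1+s)}.\tag{8}$$

### A.1. The planted model

For a large absolute constant $A$, set
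$$\Lambda=\lceil AL\rceil,\quad\zeta=e^{-\Lambda},\quad B=K+\Lambda,\quad m=\lceil800K\Lambda\rceil+1600\Lambda^3+1.$$
Since $m^2B=O(K^3\Lambda^7)$, we can choose $A$ so that
$$60\,m^2B\zeta\le\delta.\tag{9}$$
Put $\kappa=1/(200\Lambda)$ and $v_j=\max\{B-j\kappa/4,\Lambda\}$. Define
$$\theta_j=\sqrt{\kappa/v_{j-1}}\quad(1\le j<m),\qquad\theta_m=1,\qquad\sigma_j=\theta_j\prod_{i<j}\sqrt{1-\theta_i^2}.$$
Then $\sum_j\sigma_j^2=1$. None of these numbers depends on the posterior.

Under the *reference law*, $G_1,\dots,G_m$ are i.i.d. from $\gamma$ and $b_1,\dots,b_m$ are independent uniform signs. Thus $X=\sum_j\sigma_jb_jG_j$ has law $\gamma$.

Let $f$ be a density with $\sup f\le e^B\inf f$. The *planted law* $P$ of $(G,b)$ has density $f(X)$ relative to the reference law. Under $P$, the vector $X$ has density $f$. For two such densities,
$$\frac{dP}{dP'}=\frac{f(X)}{f'(X)},\qquad\mathbf{KL}(P\|P')=\mathbf{KL}(f\|f').\tag{10}$$
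Let $F_j$ be the conditional density of $G_j$ given $G_{<j}$ under $P$. We do not condition on any signs.

**Lemma A.1.** *For every $j\le m$, we have $P(F_j(G_j)>2)\le\zeta^2$.*

*Proof.* Define the normalized remainders by $X_0=X$ and
$$X_{j-1}=\theta_jb_jG_j+\sqrt{1-\theta_j^2}\,X_j\qquad(j<m).$$
In particular, $X_{m-1}=b_mG_m$. Under the reference law, $X_j$ is standard Gaussian and depends only on $(G_i,b_i)_{i>j}$. Let $u_j$ be its conditional density given $G_{\le j}$ under $P$. Set
$$\chi_j=\|u_j-1\|_2,\qquad\bar\chi_j=\mathbb E_P\,\chi_j.$$

*Step 1: a hidden sign contracts the remainder.* Fix $j<m$ and condition on $G_{<j}$. Abbreviate $u=u_{j-1}$, $\chi=\chi_{j-1}$ and $\theta=\theta_j$. After averaging over $b_{<j}$, the conditional density of the remaining variables is a function of $X_{j-1}$ alone, so it equals $u(X_{j-1})$. Consequently,
$$F_j(g)=\tfrac12\big(T_\theta u(g)+T_\theta u(-g)\big),\tag{11}$$
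and $(G_j,X_j)$ has conditional density
$$H(g,x)=\tfrac12\sum_\pm u\big(\pm\theta g+\sqrt{1-\theta^2}\,x\big).$$
We have $u_j=H(G_j,\cdot)/F_j(G_j)$, and $F_j(g)$ is the mean of $H(g,\cdot)$. Therefore
$$\mathbb E_P[\chi_j\mid G_{<j}]=\int\|H(g,\cdot)-F_j(g)\|_2\,d\gamma(g)\le\|H-1\|_{L^2(\gamma\otimes\gamma)}.$$
The two arguments of $u$ in $H$ have correlation $\rho=1-2\theta^2\in[1/2,1)$. Hence
$$\|H-1\|^2_{L^2(\gamma\otimes\gamma)}=\tfrac12(\chi^2+\omega),\qquad\omega=\langle u-1,T_\rho(u-1)\rangle.$$

The Hermite expansion gives $\omega\le\rho\chi^2$. For a second bound, put $y=\|u\|_2^2=1+\chi^2$. By (7) and (8),
$$1+\omega=\|T_{\sqrt\rho}\,u\|_2^2\le y^{2\rho/(1+\rho)}\le y^{1-\theta^2}.$$
Thus $\omega\le(y-1)y^{-\theta^2}\le\chi^{2-2\theta^2}$. We now use $\sqrt{(1+x)/2}\le(3+x)/4$, take expectations, and apply Jensen's inequality. This gives
$$\bar\chi_j\le\min\Big\{\sqrt{1-\theta_j^2}\,\bar\chi_{j-1},\ \tfrac14\big(3\bar\chi_{j-1}+\bar\chi_{j-1}^{\,1-2\theta_j^2}\big)\Big\}.\tag{12}$$

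*Step 2: solving the recursion.* Initially, $\bar\chi_0\le e^B=e^{v_0}$. If $\bar\chi_{j-1}\le e^{v_{j-1}}$, the second bound in (12) gives
$$\bar\chi_j\le e^{v_{j-1}}\,\frac{3+e^{-2\kappa}}4\le e^{v_{j-1}-\kappa/4}\le e^{v_j}.$$
Hence $\bar\chi_j\le e^{v_j}$ for all $j<m$. After $\lceil800K\Lambda\rceil$ steps we have $v_j=\Lambda$. The next $1600\Lambda^3$ steps have $\theta_j^2=1/(200\Lambda^2)$, so the first bound in (12) gives $\bar\chi_{m-1}\le e^{-3\Lambda}$.

*Step 3: the column densities.* Let $j<m$ and $r=5\Lambda$. Then $4r^2\theta_j^2\le1/2$. By (11), (7) and (8),
$$\int F_j^{1+r}d\gamma\le(1+\chi_{j-1}^2)^{r(1+r)\theta_j^2}\le(1+\chi_{j-1})^{4r^2\theta_j^2}.$$
Jensen's inequality and $1+\bar\chi_{j-1}\le e^{2v_{j-1}}$ give
$$P(F_j(G_j)>2)\le2^{-r}\,\mathbb E_P\!\int F_j^{1+r}d\gamma\le2^{-r}e^{8r^2\kappa}=2^{-5\Lambda}e^\Lambda\le\zeta^2.$$
Finally, $F_m$ is the even part of $u_{m-1}$. Therefore $\int F_m\mathbf 1\{F_m>2\}\,d\gamma\le2\|F_m-1\|_1\le2\chi_{m-1}$. Its expectation is at most $2e^{-3\Lambda}\le\zeta^2$. □

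### A.2. Proof of Theorem 2.1

Define
$$\phi(x,y)=x\log\frac xy-x+y=\int_x^y\frac{t-x}t\,dt.$$
This function is homogeneous of degree one, and it decreases when either argument moves toward the other. Clipping both arguments to the same interval therefore cannot increase it. The divergence between Bernoulli distributions satisfies
$$\mathrm{kl}(x\|y)=\int_x^y\frac{t-x}{t(1-t)}\,dt\le\frac{\phi(x,y)}{1-\max(x,y)}.\tag{13}$$

**Clipping the posterior.** Let $\hat f$ be $dQ/d\gamma$ clipped to $[\zeta,e^K]$. Put $a=\int\hat f\,d\gamma$ and $f=\hat f/a$. Then $\sup f\le e^B\inf f$. Primes will denote the corresponding objects for $Q'$.

If $Q\in\mathcal Q(K,\eta)$, then $1-\eta\le a\le1+\zeta$, and the common mass of $f\,d\gamma$ and $Q$ is at least $(1-\eta)/(1+\zeta)$. Moreover,
$$a\,\mathbf{KL}(f\|f')+\phi(a,a')=\int\phi(\hat f,\hat f')\,d\gamma\le\mathbf{KL}(Q\|Q').$$
Consequently,
$$\mathrm{TV}(f\,d\gamma,Q)\le\eta+\zeta,\qquad\mathbf{KL}(f\|f')\le\frac{\mathbf{KL}(Q\|Q')}{1-\eta}.\tag{14}$$

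**The sampler.** Put $p=\varepsilon/64$. Under (2), we may assume $d=\lceil4m/p\rceil$ by leaving any further columns unused. In particular, $dp\le5m$. Let $\bar F_j=\min(F_j,2)$.

1. Examine the columns $\Theta_1,\dots,\Theta_d$ in order. In *stage $j$*, the columns $G_1,\dots,G_{j-1}$ have been accepted. Accept the current column $\Theta_t$ as $G_j$ with probability $p\bar F_j(\Theta_t)$. Stop after $m$ acceptances.
2. If the accepted positions are $t_1<\dots<t_m$, draw $b\sim P_{b|G}$ and return $W'=\sum_j\sigma_jb_j\mathbf e_{t_j}$.
3. If there are fewer than $m$ acceptances, declare failure and return $W'=0$.

This defines $\nu_{Q,\Theta}$. The output is determined by a string in $\{-1,0,1\}^d$. All probabilities are explicit integrals of $f$, so the rule is measurable in any parameter on which $f$ depends measurably.

**Proof of (a).** For the analysis, continue a failed run on additional Gaussian columns. Let $\tilde P$ be the law of $(G,b)$ in this unlimited run. Its column densities are $\bar F_j/z_j$, where $z_j=\int\bar F_j\,d\gamma\in(0,1]$ depends on $G_{<j}$. Thus
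$$\frac{d\tilde P}{dP}=\prod_j\frac{\bar F_j(G_j)}{z_jF_j(G_j)}.$$
This ratio is at least one when all $F_j(G_j)\le2$. By Lemma A.1,
$$\mathrm{TV}(\tilde P,P)\le m\zeta^2.\tag{15}$$

Call stage $j$ *good* if $z_1,\dots,z_j\ge1-\zeta$, and *bad* otherwise. We have $1-z_j\le P(F_j(G_j)>2\mid G_{<j})$. Lemma A.1, Markov's inequality and (15) give
$$\tilde P(\text{some stage is bad})\le2m\zeta.\tag{16}$$
In a good stage, a fresh column is accepted with conditional probability at least $p/2$. By a Chernoff bound, the probability of failure with no bad stage is at most
$$\mathbb P(\mathrm{Bin}(d,p/2)<m)\le e^{-m/4}\le\zeta.\tag{17}$$
On success, $\Theta W'=X$. Combining (14)–(17), the total variation in (a) is at most $\eta+5m\zeta\le\eta+\delta$.

**Proof of (b).** Let $\Pi$ be the law of the transcript, which lists each column followed by its acceptance decision, and finally the signs. Since $(\Theta,W')$ is a function of the transcript, the left side of (3) is at most $\mathbf{KL}(\Pi\|\Pi')$.

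Put $k_j=\mathbf{KL}(F_j\|F'_j)$ and $k_*=\mathbf{KL}(P_{b|G}\|P'_{b|G})$. Each conditional density is a ratio of averages of $f$ or of $f'$, so it lies in $[e^{-B},e^B]$. Thus $k_j$, $k_*$ and $\mathbf{KL}(f\|f')$ are at most $2B$. The chain rule and (10) give
$$\mathbb E_P\Big[\sum_jk_j+k_*\Big]=\mathbf{KL}(f\|f').\tag{18}$$

Now apply the chain rule to $\Pi$ and $\Pi'$. A fresh column has law $\gamma$ under both, and contributes zero. The signs contribute $k_*$. By (13), a decision in stage $j$, averaged over its column, contributes
$$\int\mathrm{kl}(p\bar F_j\|p\bar F'_j)\,d\gamma\le\frac p{1-2p}\int\phi(F_j,F'_j)\,d\gamma=\frac{p\,k_j}{1-2p}.$$

Given the history at its start, stage $j$ examines at most $1/(pz_j)$ columns in expectation. On the event that this stage is good, $1/z_j$ times the density ratio of $G_{<j}$ under $\tilde P$ and $P$ is at most $(1-\zeta)^{-j}$. Similarly, $d\tilde P/dP\le(1-\zeta)^{-m}$ when all stages are good. By (18), the good stages and the signs of entirely good runs contribute at most
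$$\frac{(1-\zeta)^{-m}}{1-2p}\,\mathbf{KL}(f\|f')\le(1+\varepsilon)\,\mathbf{KL}(f\|f')+8mB\zeta.$$
By (16), all the other terms contribute at most
$$2m\zeta\,(4dpB+2B)\le44m^2B\zeta.$$
Now (9) and (14) prove (3). □

### A.3. Proof of Theorem 2.2

**Lemma A.2.** *Let $W$ be the output of an algorithm of complexity $(K,0)$, and put $\tau=(\delta/(4K))^2$. Suppose that the laws of $W$ and of another output $\hat W$ are within total variation $\tau$ for every dataset. Then, for every side information $V$,*
$$\mathsf I(\hat W;S_n\mid V)\ge\mathsf I(W;S_n\mid V)-\delta.$$

*Proof.* Write the two posteriors as $(1-\tau)C_s+\tau R_s$ and $(1-\tau)C_s+\tau\hat R_s$, where $C_s$ is their normalized common part. Let $I_C$ be the conditional MI obtained from the posteriors $C_s$. Since $R_s\le e^K\gamma/\tau$, convexity gives
$$\mathsf I(W;S_n\mid V)\le(1-\tau)I_C+\tau\big(K+\log(1/\tau)\big).$$
Revealing the mixture component adds at most its entropy, so
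$$\mathsf I(\hat W;S_n\mid V)\ge(1-\tau)I_C-\tau\big(1+\log(1/\tau)\big).$$
The difference is at most $2K\tau+2\sqrt\tau\le\delta$. □

*Proof of Theorem 2.2.* Apply Theorem 2.1 with $\tau$ in place of $\delta$. This increases $L$ by a factor of at most four. Let $\mathcal A'$ sample from $\nu_{Q,\Theta}$ with $Q=P_{W|S_n}$. Part (a) gives the total variation claim.

Take $Q'=P_{W|V}$, which is absolutely continuous with respect to $\gamma$. The distribution $\nu_{Q',\Theta}$ depends only on $(\Theta,V)$. The variational formula for MI therefore gives
$$\mathsf I(W';S_n\mid\Theta,V)\le\mathbb E\,\mathbf{KL}(\nu_{Q,\Theta}\|\nu_{Q',\Theta}).$$
Since $\mathbb E\,\mathbf{KL}(Q\|Q')=\mathsf I(W;S_n\mid V)$, part (b) proves (4).

For $\eta=0$, the lower bound follows from data processing and Lemma A.2 with $\hat W=\Theta W'$. Finally,
$$\mathsf I(W';V\mid\Theta)=\mathsf I(W';S_n\mid\Theta)-\mathsf I(W';S_n\mid\Theta,V),\tag{19}$$
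and the analogous identity holds for $W$. Bounding the first term from above and the second from below proves (5). □

### A.4. Proofs of Theorem 2.3 and Corollary 2.4

The algorithm masks part of every sample with a common key. The weights are independent of the key, but a small slice exposes it.

**The algorithm.** Let $N=\lfloor e^{K/2}\rfloor$, $M=\lfloor e^{K/(2n)}\rfloor$ and $D=MN+n$. Divide the coordinates into $M$ blocks of size $N$ and $n$ extra coordinates. Partition $\mathbb R$ into $M$ intervals of equal standard Gaussian probability, indexed by $\mathbb Z_M$.

Let $Z_i=(A_i,J_i,Y_i)$ be uniform on $\mathbb Z_M\times\mathbb Z_N\times\mathbb Z_M$. Put $U=\sum_iA_i$ and $J=\sum_iJ_i$. The algorithm draws $W$ from $\gamma$ conditioned on the following:

1. The largest coordinate in block $U$ is at position $J$.
2. For every $i$, extra coordinate $i$ lies in interval $Y_i+U$.

The posterior density is at most $NM^n\le e^K$.

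Since $n\ge2$, the variables $U$, $J$ and $(Y_k)_{k\ne i}$ are independent and uniform given $Z_i$. Averaging over $J$ removes the first condition. The vector $(Y_k+U)_k$ is uniform, so averaging over it removes the second. Thus $P_{W|Z_i}=\gamma$ and $\mathsf I(W;Z_i)=0$.

**A list of candidate keys.** We may assume $d<cK^2/2$, since (6) is otherwise trivial. As $d\ge2K$, choosing $c$ small also makes $K$ as large as needed.

Let $\mathrm H$ be the column span of $\Theta$. Define the *leverage* of coordinate $k$ as $D$ times the $k$-th diagonal entry of the orthogonal projection onto $\mathrm H$. For $w\in\mathrm H$, let $\mathcal L(w)$ be the set of blocks in which $w$ has a unique largest coordinate and that coordinate has leverage at most $d+K/8$.

For the analysis, represent $\mathrm H$ as the span of a Gaussian matrix $\Gamma$ independent of $S_n$, with rows $r_k\in\mathbb R^d$. The leverage of coordinate $k$ is $r_k^\top(\Gamma^\top\Gamma/D)^{-1}r_k$. We have
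$$\mathbb E\|\Gamma^\top\Gamma/D-\mathbf I_d\|_F^2=d(d+1)/D.$$
As $D\ge N$ and $d\le K^2$, this norm is at most $1/(4d)$ with probability at least $0.99$. On that event, for every $k$,
$$\|r_k\|^2\le d+\tfrac K{16}\ \Longrightarrow\ \text{leverage}\le d+\tfrac K8\ \Longrightarrow\ \|r_k\|^2\le d+\tfrac K8+1.\tag{20}$$

**The true key has small leverage.** The index $(U,J)$ is independent of $\Gamma$. By Chebyshev's inequality,
$$\mathbb P\big(\|r_{(U,J)}\|^2>d+K/16\big)\le512d/K^2\le0.01.\tag{21}$$

**Every list is short.** Say that $a\in\mathbb R^d$ *marks* a block if $\langle r_k,a\rangle$ has a unique maximizer $k$ in that block and $\|r_k\|^2\le d+K/8+1$.

For fixed $a\ne0$, the squared norm of the maximizing row is distributed as $\xi^2+\chi^2_{d-1}$. Here $\xi$ is the maximum of $N$ standard Gaussians, and $\chi^2_{d-1}$ is an independent chi-square variable. For large $K$, the Gaussian tail bound gives $\mathbb P(\xi<\sqrt{K/2})\le\exp(-e^{K/8})$. We also use $\mathbb P(\chi_k^2\le k-2\sqrt{kx})\le e^{-x}$ (Laurent & Massart, 2000). A fixed $a$ thus marks each block with probability at most
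$$\exp(-e^{K/8})+\mathbb P(\chi^2_{d-1}\le d-1-K/4)\le q,\qquad q:=2e^{-K^2/(64d)}.$$

The blocks are i.i.d. Once they are fixed, the set marked by $a$ is determined by the signs of at most $MN^2$ linear forms in $a$. There are at most $(2MN^2+1)^d\le e^{2dK}$ such sign patterns, counting zero signs. Symmetrization and the finite-class bound on Rademacher averages give
$$\mathbb E\sup_a\big(\text{fraction of blocks marked by }a-q\big)_+\le4\sqrt{dK/M}.$$
We have $q\ge e^{-K/(64n)}$, $M\ge e^{K/(2n)}/2$, $dK\le K^3$ and $K/n\ge(\log K)/c$. For small $c$, the right side is therefore at most $q/100$. With probability at least $0.99$, no $a$ marks more than $2qM$ blocks. Together with (20), this gives $|\mathcal L(w)|\le2qM$ for all $w\in\mathrm H$.

**Testing a sample.** Put $\hat W=\Theta W'$, and let $C_i$ be the index of the interval containing its $i$-th extra coordinate. Consider the event
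$$\mathcal T_i=\big\{C_i-Y_i\in\mathcal L(\hat W),\ |\mathcal L(\hat W)|\le2qM\big\}.$$
By the total variation assumption, with probability at least $3/4$ the vector $\hat W$ satisfies both conditions defining the algorithm, with a unique maximum in block $U$. In that case $C_i-Y_i=U$. Subtracting the three exceptional probabilities above gives $\mathbb P(\mathcal T_i)\ge0.72$. Hence $\mathbb P(\mathcal T_i\mid\Theta)\ge0.4$ with probability at least $1/2$.

If $Z_i$ is replaced by an independent copy, the conditional probability of $\mathcal T_i$ is at most $2q<1$. Data processing and $\mathrm{kl}(x\|y)\ge x\log(1/y)-\log2$ show that, with probability at least $1/2$,
$$\mathsf I^\Theta(W';Z_i)\ge0.4\log\frac1{2q}-\log2\ge\frac{K^2}{160d}-2.$$
This proves Theorem 2.3. □

*Proof of Corollary 2.4.* We may assume $d\le K^2$. Lemma A.2 with $\delta=1/2$, identity (19) and $\mathsf I(W;Z_1)=0$ give $\mathsf I(W';Z_1\mid\Theta)\le\varepsilon K+1$.

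Append unused random columns to reach dimension $d'=\max(d,\lceil2K\rceil)$. This does not change the information. Theorem 2.3 gives
$$\tfrac12\big(cK^2/d'-2\big)\le\varepsilon K+1.$$
Since $\varepsilon K\ge1$, we obtain $d'\ge cK/(6\varepsilon)$. As $\varepsilon\le c/20$, this exceeds $\lceil2K\rceil$, so $d=d'$. □

## B. Differential Privacy with a Public Slice

Write $Q\preceq_{\alpha,\beta}Q'$ if $Q(E)\le e^\alpha Q'(E)+\beta$ for all events $E$, where $\alpha,\beta\ge0$. An algorithm is $(\alpha,\beta)$-differentially private if this holds for its posteriors on any two neighboring datasets.

**Theorem B.1.** *Assume (2), and let $\mathcal A$ have complexity $(K,\eta)$ and be $(\alpha,\beta)$-differentially private. Apply the sampler of Theorem 2.1 to its posterior. Then releasing the pair $(\Theta,W')$ is $(\alpha',\beta')$-differentially private, where*
$$\alpha'=\alpha+\sqrt\varepsilon\Big(\frac\alpha2+\log\frac1\delta\Big),\qquad\beta'=3\beta+6e^\alpha(\eta+\delta).$$

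*Proof.* Let $Q,Q'$ be neighboring posteriors, and use the notation of Appendix A.2. By (14) and (10),
$$P\preceq_{\alpha,\beta_1}P',\qquad\beta_1=\beta+2e^\alpha(\eta+\zeta).$$
Equivalently, $\mathbb E_P\,h(R_1-\alpha)\le\beta_1$, where $R_1=\log(dP/dP')$ and $h(x)=(1-e^{-x})_+$.

Let $\mathcal E$ be the event that the run succeeds, that all its stages are good for $f$, and that $F_j(G_j)$ and $F'_j(G_j)$ are at most two for all $j$. Lemma A.1 applies to both $P$ and $P'$. Together with (15)–(17), it gives
$$\Pi(\mathcal E^c)\le\beta_1+6e^\alpha m\zeta.$$
On $\mathcal E$, we have $\log(d\Pi/d\Pi')=R_1+R_2$, where
$$R_2=\sum_{t\text{ rejected}}\log\frac{1-p\bar F(\Theta_t)}{1-p\bar F'(\Theta_t)}$$
and $\bar F,\bar F'$ refer to the current stage.

Put $\lambda=\varepsilon^{-1/2}$. To each column examined in a good stage, assign the factor $(\bar F'/\bar F)^{1/2}$ if it is accepted, and $((1-p\bar F)/(1-p\bar F'))^\lambda$ if it is rejected. The latter equals $(1-y)^{-\lambda}$, with $y=p(\bar F'-\bar F)/(1-p\bar F)$. Since $(\lambda+2)|y|\le1/2$, Taylor's formula gives $(1-y)^{-\lambda}\le1+\lambda y+2\lambda^2y^2$.

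We also have $(\bar F-\bar F')^2\le8(\sqrt{\bar F}-\sqrt{\bar F'})^2$ and $\lambda^2p=1/64$. Given the column, the mean of its factor is therefore at most
$$p\sqrt{\bar F\bar F'}+1-p\bar F+\lambda p(\bar F'-\bar F)+\frac p2\big(\sqrt{\bar F}-\sqrt{\bar F'}\big)^2=1+p\big(\lambda+\tfrac12\big)(\bar F'-\bar F).$$
In a good stage, this integrates to at most $1+2p\lambda\zeta$.

On success, also assign to the signs the factor $(P'_{b|G}/P_{b|G})^{1/2}$, whose conditional mean is at most one. The product of all the factors has expectation at most $e^{10m\lambda\zeta}$, and it equals $e^{\lambda R_2-R_1/2}$ on $\mathcal E$. By Markov's inequality, on $\mathcal E$ and outside an event of probability $\delta$,
$$R_1+R_2-\alpha'\le\big(1+\sqrt\varepsilon/2\big)(R_1-\alpha)+10m\zeta.$$

The function $h$ is nondecreasing and 1-Lipschitz, and $h(tx)\le2h(x)$ for $t\in[1,2]$. Using (15),
$$\sup_E\big(\Pi(E)-e^{\alpha'}\Pi'(E)\big)=\mathbb E_\Pi\,h\Big(\log\frac{d\Pi}{d\Pi'}-\alpha'\Big)\le\Pi(\mathcal E^c)+\delta+10m\zeta+2(\beta_1+m\zeta^2).$$
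By (9), this is at most $\beta'$. The pair $(\Theta,W')$ is a function of the transcript, which completes the proof. □
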